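# WHEN UNCERTAINTY HELPS THE LEADERS: SHARP THRESHOLDS FOR ROBUST NASH EQUILIBRIA IN A CLASS OF MULTI-LEADER-FOLLOWER GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single decision maker cannot improve its worst-case cost by knowing less. Hu and Fukushima observed the same behavior numerically for the leaders of a robust multi-leader-follower game. We ask when it is guaranteed. We consider their model, in which the follower solves an equality constrained quadratic program with an uncertain linear term, and assume that the $N$ leaders interact only through the follower. Suppose that the leaders share an uncertainty set which is a ball in the metric given by the follower's Hessian. We show that an increase of its radius can lower the worst-case equilibrium costs of $k$ leaders, for suitable problem data, if and only if
$$N>k+4-\Big(\frac{k-2}{2+\sqrt{k+1}}\Big)^2 .$$
Thus some leader can gain exactly when $N\ge5$, and all leaders can gain exactly when $N\ge14$. For a common ellipsoid, we find the exact eccentricity beyond which all leaders can gain. For arbitrary nested uncertainty sets and leaders who may abstain, we show that the total guaranteed profit grows by a factor of at most $(N+2)^2/(4(N+1))$, and that this factor is best possible.

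**Key words.** robust optimization, multi-leader-follower game, robust Nash equilibrium, comparative statics, value of information

**AMS subject classifications.** 91A10, 91A65, 90C31

## 1. Introduction

In a multi-leader-follower game, several leaders compete with each other while anticipating the reaction of one or more followers. Such games arise in oligopoly theory and in electricity markets [12, 14]. A leader seldom knows the follower's data exactly. In the robust approach to games [1, 7], each player knows only a set containing the data and minimizes its worst-case cost.

Hu and Fukushima [9] brought this approach to multi-leader-follower games. For a quadratic class introduced in [8], they proved existence and uniqueness of a robust leader-follower (L/F) Nash equilibrium. In their experiments, with two and three leaders, every leader's optimal value rose with the uncertainty bounds. It rose further when the uncertainty balls were replaced by the circumscribed boxes [9, Examples 5.1 and 5.3]. They interpreted the increase as the price of lost information.

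There is, however, an opposing effect. Greater uncertainty also changes the rivals' strategies, and hence the follower's response. Can this effect be so strong that a leader's worst case over a large set is better than its worst case over a small one? If so, how many leaders does it take, how many can gain, and by how much?

Effects of this kind are known in other models. Kimmel [10] showed that a common cost increase can benefit single-product Cournot firms, depending on the curvature of demand. Bulow, Geanakoplos, and Klemperer [3] showed that a price increase in one market can hurt a firm that serves several markets. Armstrong and Vickers [2] studied paradoxical cost pass-through by a multiproduct monopolist. The closest quantitative result is due to Harks and von Falkenhausen [6]. For multimarket Cournot games with affine prices and convex costs depending on a firm's total output, they proved that a fall in prices raises individual and total profits by a factor of at most $4/3$.

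For robust games, Crespi, Radi, and Rocca [4] studied the sensitivity of equilibria to the level of uncertainty. Feik et al. [5] found that robustness against the behavior of other agents can lower the equilibrium costs of all agents in an aggregative game. We know of no earlier result that determines how many players can improve their worst-case costs.

In this paper, we answer the above questions for the model of [9] when the leaders interact only through the follower. Without this restriction, a direct coupling term can produce a gain trivially; see Remark 2.1. Our results are as follows.

- For a common ball in the follower's metric, we determine the largest number of leaders who can gain (Theorem 3.2). It is zero for $N\le4$, and it first equals $N$ at $N=14$.
- For a common ellipsoid, which covers the Euclidean balls of [9], we determine the eccentricity beyond which all leaders can gain (Theorem 4.1). We also show that no full-dimensional shape around the origin excludes gains among five leaders, unless the follower has only one degree of freedom (Proposition 4.3).
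- For arbitrary nested sets and leaders who may abstain, we find the best bound on the growth of the total guaranteed profit (Theorem 4.4). In contrast with [6], it is linear in $N$.

The proofs replace a search over all games by finitely many inequalities, which are shown to be both necessary and realizable. This idea is borrowed from the interpolation approach to the worst-case analysis of algorithms [15].

Section 2 describes the game and compares two of its equilibria. Section 3 treats balls, and section 4 treats more general sets. Section 5 gives two examples that can be checked by hand, and section 6 concludes.

We write $a\cdot b=a^\top b$, and $\|\cdot\|$ is the Euclidean norm. For a nonempty compact convex set $K$, its support function is $h_K(z)=\max_{\xi\in K}\xi\cdot z$ and its normal cone at $\xi$ is $N_K(\xi)$. Recall that $\xi\in\partial h_K(z)$ if and only if $\xi\in K$ and $z\in N_K(\xi)$, in which case $h_K(z)=\xi\cdot z$.

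## 2. Preliminaries

### 2.1. Multi-leader single-follower games with uncertainty

There are $N\ge2$ leaders. Leader $\nu$ solves
$$
\underset{x^\nu}{\text{minimize}}\quad \omega_\nu(x^\nu)+(x^\nu)^\top D_\nu y\qquad\text{subject to}\quad x^\nu\in X^\nu, \tag{2.1}
$$
where $X^\nu\subset\mathbb R^{n_\nu}$ is nonempty, compact, and convex, and $\omega_\nu:\mathbb R^{n_\nu}\to\mathbb R$ is convex. Leader $\nu$ anticipates that $y\in\mathbb R^m$ solves
$$
\underset{y}{\text{minimize}}\quad \tfrac12y^\top By+(c+v^\nu)^\top y-\sum_{\mu=1}^N(x^\mu)^\top D_\mu y\qquad\text{subject to}\quad Ay+a=0. \tag{2.2}
$$
Here $B$ is symmetric positive definite, $A$ has full row rank or is absent, and $m_0:=\dim\ker A\ge1$.

Leader $\nu$ knows only that $v^\nu$ lies in a nonempty compact convex set $V^\nu$, and it minimizes the maximum of its cost over $V^\nu$. A Nash equilibrium for these worst-case costs is a *robust L/F Nash equilibrium*. The choice
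$$\omega_\nu(x^\nu)=\tfrac12(x^\nu)^\top H_\nu x^\nu+\max_{u\in U^\nu}(x^\nu)^\top R_\nu u,\qquad H_\nu\succeq0,$$
gives the model of [9, section 4] without the direct coupling terms $(x^\nu)^\top E_{\nu\mu}x^\mu$.

*Remark* 2.1. With direct coupling, gains occur for reasons unrelated to the follower. Take two leaders with scalar data $B=D_\nu=H_\nu=1$, $c=R_\nu=0$, $E_{12}=-E_{21}=5$, and no follower's constraint. Let $X^1=\{1\}$, $X^2=[0,2]$, and $V^\nu=[-\sigma,\sigma]$. For $0\le\sigma\le4$, we get $x^2=(4-\sigma)/3$, and leader 1 has worst-case cost $19/2-\sigma$. The experiments of [9] include direct coupling and also vary $U^\nu$, so our theorems do not apply to those particular data.

### 2.2. Reformulation as a Nash equilibrium problem

Choose $C\in\mathbb R^{m_0\times m}$ whose rows span $\ker A$ and such that $CBC^\top=I$. Let $r$ solve (2.2) for $x=0$ and $v^\nu=0$, and put
$$z^\nu:=CD_\nu^\top x^\nu,\qquad Z:=\sum_\mu z^\mu,\qquad K^\nu:=-CV^\nu .$$
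Since $C(Br+c)=0$, the solution of (2.2) is $y=r+C^\top(Z-Cv^\nu)$. Define
$$f_\nu(z):=\min\{\omega_\nu(x^\nu)+(x^\nu)^\top D_\nu r\mid x^\nu\in X^\nu,\ CD_\nu^\top x^\nu=z\}.$$
This is a closed proper convex function with compact domain. A tuple $x$ is a robust L/F Nash equilibrium if and only if each $x^\nu$ attains this minimum at $z^\nu$ and $(z^\nu)$ is a Nash equilibrium for the costs
$$f_\nu(z^\nu)+h_{K^\nu}(z^\nu)+z^\nu\cdot Z. \tag{2.3}$$
The equilibrium conditions are
$$-(z^\nu+Z)\in\partial(f_\nu+h_{K^\nu})(z^\nu),\qquad \nu=1,\dots,N. \tag{2.4}$$
As usual for linear Cournot games [11], they are the optimality conditions of a potential, here the strongly convex function
$$\sum_\nu\Big(f_\nu(z^\nu)+h_{K^\nu}(z^\nu)+\tfrac12\|z^\nu\|^2\Big)+\tfrac12\|Z\|^2. \tag{2.5}$$
Hence the equilibrium $(z^\nu)$ exists and is unique. We denote the equilibrium value of (2.3) by $\mathrm{Val}_\nu$.

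### 2.3. Comparison of two equilibria

We now replace the sets $V^\nu$ by sets $\tilde V^\nu$, keeping all other data. A tilde marks the quantities of the second game, and
$$\delta^\nu:=z^\nu-\tilde z^\nu,\qquad \Delta:=\sum_\nu\delta^\nu .$$

**Definition 2.1.** *Leader $\nu$ gains if $G_\nu:=\mathrm{Val}_\nu-\widetilde{\mathrm{Val}}_\nu>0$.*

**Lemma 2.2.** *For every leader,*
$$G_\nu\le \tilde z^\nu\cdot(\Delta-\delta^\nu)-\big(h_{\tilde K^\nu}-h_{K^\nu}\big)(\tilde z^\nu)-\|\delta^\nu\|^2. \tag{2.6}$$

*Proof.* Let $F(w):=f_\nu(w)+h_{K^\nu}(w)+\|w\|^2+w\cdot(Z-z^\nu)$. The function $F-\|\cdot\|^2$ is convex, and $F$ is minimized at $z^\nu$. Therefore
$$F(w)\ge \mathrm{Val}_\nu+\|w-z^\nu\|^2\quad\text{for all }w. \tag{2.7}$$
Take $w=\tilde z^\nu$ and subtract $\widetilde{\mathrm{Val}}_\nu$ from both sides. ∎

The next lemma builds leaders with prescribed equilibria.

**Lemma 2.3.** *Fix the follower's data $B,c,A,a$ and the sets $V^\nu,\tilde V^\nu$. Take any vectors $z^\nu,\tilde z^\nu\in\mathbb R^{m_0}$, subgradients $\xi^\nu\in\partial h_{K^\nu}(z^\nu)$ and $\tilde\xi^\nu\in\partial h_{\tilde K^\nu}(\tilde z^\nu)$, and numbers $\alpha_\nu$. Put $b^\nu:=\tilde\xi^\nu-\xi^\nu-\delta^\nu-\Delta$, and suppose that*
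$$b^\nu\cdot\delta^\nu\ge0,\qquad \alpha_\nu\ge\max\{0,\ b^\nu\cdot\tilde z^\nu\}\qquad\text{for all }\nu. \tag{2.8}$$
*Then there are leaders, with $\omega_\nu$ linear and $X^\nu$ a triangle containing $0$, for which $(z^\nu)$ and $(\tilde z^\nu)$ are the two equilibria and*
$$\mathrm{Val}_\nu=-\|z^\nu\|^2-\alpha_\nu,\qquad \widetilde{\mathrm{Val}}_\nu=-\|\tilde z^\nu\|^2-\alpha_\nu+b^\nu\cdot\tilde z^\nu. \tag{2.9}$$
*In particular, $G_\nu=\tilde z^\nu\cdot(\Delta-\delta^\nu-\tilde\xi^\nu+\xi^\nu)-\|\delta^\nu\|^2$.*

*Proof.* We omit the index $\nu$. Let $X=\{x\in\mathbb R^2_+\mid x_1+x_2\le1\}$ and $D^\top=BC^\top[\,z\ \ \tilde z\,]$, so that $CD^\top x=x_1z+x_2\tilde z$. With $g:=-(z+Z+\xi)$, define $\omega$ by
$$\omega(x)+x^\top Dr=(g\cdot z-\alpha)x_1+(g\cdot\tilde z-\alpha)x_2 .$$
Suppose that all leaders play $(1,0)$ in the first game. Then $(-\alpha,-\alpha)$ is a subgradient of the leader's cost with respect to its own strategy. Since $\alpha\ge0$, the point $(1,0)$ is optimal on $X$.

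Suppose that all leaders play $(0,1)$ in the second game. Then $(b\cdot z-\alpha,\ b\cdot\tilde z-\alpha)$ is a subgradient. By (2.8), its second entry is nonpositive and does not exceed the first, so $(0,1)$ is optimal. Substitution in (2.3) gives (2.9), and subtraction gives $G$. ∎

*Remark* 2.2. Adding $\frac\eta2\|x^\nu\|^2$ to $\omega_\nu$ changes $f_\nu$ by $O(\eta)$ uniformly on its domain. As $\eta\downarrow0$, the minimizer of the strongly convex function (2.5) converges, and so does $\mathrm{Val}_\nu=\min F$. Thus all gains constructed below persist with $H_\nu=\eta I$ and singleton sets $U^\nu$, that is, under the hypotheses of the uniqueness theorem [9, Theorem 4.3].

## 3. The number of leaders who can gain

In this section and in section 4.1, the leaders share a nonempty compact convex set $V$, and its radius grows:
$$V^\nu=\sigma V,\qquad \tilde V^\nu=\tilde\sigma V,\qquad 0\le\sigma<\tilde\sigma. \tag{3.1}$$
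Put $K:=-CV$. We first eliminate the leaders' data.

**Proposition 3.1.** *Fix the follower's data, the set $V$, and a nonempty set $W$ of leaders. The following statements are equivalent.*

(a) *For some leaders' data and some radii in* (3.1)*, every leader in $W$ gains.*

(b) *There are $d^\nu\in\mathbb R^{m_0}$, $\xi^\nu\in K$, and $w^\nu\in N_K(\xi^\nu)$ such that, with $s:=\sum_\nu d^\nu$,*
$$d^\nu\cdot(\xi^\nu-d^\nu-s)\ge0\qquad\text{for all }\nu, \tag{3.2}$$
$$w^\nu\cdot(s-d^\nu-\xi^\nu)>0\qquad\text{for }\nu\in W. \tag{3.3}$$

*Under* (b)*, one can also arrange that $\sigma=0$, $\tilde\sigma=1$, and $\sum_{\nu=1}^N G_\nu>0$.*

*Proof.* Assume (a). Put $\varepsilon=\tilde\sigma-\sigma$, $d^\nu=\delta^\nu/\varepsilon$, and $w^\nu=\tilde z^\nu$. Since $h_K$ is finite, (2.4) and the sum rule give $\xi^\nu\in\partial h_K(\tilde z^\nu)$ with
$$-(\tilde z^\nu+\tilde Z+\varepsilon\xi^\nu)\in\partial(f_\nu+\sigma h_K)(\tilde z^\nu).$$
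We also have $-(z^\nu+Z)\in\partial(f_\nu+\sigma h_K)(z^\nu)$. Monotonicity of this subdifferential gives (3.2). Lemma 2.2 gives $G_\nu\le\varepsilon\, w^\nu\cdot(s-d^\nu-\xi^\nu)$, and hence (3.3).

Assume (b), and let $\sigma=0$ and $\tilde\sigma=1$. For $L>0$, put $\tilde z^\nu=Lw^\nu$ if $\nu\in W$ and $\tilde z^\nu=0$ otherwise. Put $z^\nu=\tilde z^\nu+d^\nu$. By (3.2), Lemma 2.3 applies with large $\alpha_\nu$, the subgradient $0$ in the first game, and the subgradient $\xi^\nu$ in the second. It gives
$$G_\nu=L\,w^\nu\cdot(s-d^\nu-\xi^\nu)-\|d^\nu\|^2\quad(\nu\in W),\qquad G_\nu=-\|d^\nu\|^2\quad(\nu\notin W).$$
It remains to take $L$ large. ∎

Now let $V=\{v\mid v^\top S^{-1}v\le1\}$ with $S$ symmetric positive definite. Then
$$K=\{\xi\mid \xi^\top\Omega^{-1}\xi\le1\},\qquad \Omega:=CSC^\top .$$
We call the condition number $\kappa$ of $\Omega$ the *eccentricity* of $V$. It is the ratio of the largest to the smallest value of $y^\top Sy/y^\top By$ on $\ker A\setminus\{0\}$. Thus $\kappa=1$ when $S=B$, that is, for a ball in the follower's metric. For a Euclidean ball, $\kappa$ is the condition number of $B$ on $\ker A$.

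Since $w^\nu\ne0$ in (3.3), that condition becomes
$$\xi^\nu\cdot\Omega^{-1}\xi^\nu=1,\qquad \xi^\nu\cdot\Omega^{-1}(s-d^\nu-\xi^\nu)>0\qquad\text{for }\nu\in W. \tag{3.4}$$

**Theorem 3.2.** *Consider the game* (2.1)–(2.2) *under* (3.1)*, where $V$ is an ellipsoid with $\kappa=1$. Let $1\le k\le N$ and*
$$\Phi(k):=k+4-\Big(\frac{k-2}{2+\sqrt{k+1}}\Big)^2 .$$

(a) *If $k$ leaders gain, then $N>\Phi(k)$.*

(b) *If $N>\Phi(k)$ and $m_0\ge3$, then at least $k$ leaders gain for suitable leaders' data, with $\sigma=0$ and $\tilde\sigma=1$.*

To two decimals, the values $\Phi(1),\dots,\Phi(14)$ are
$$4.91,\ 6,\ 6.94,\ 7.78,\ 8.55,\ 9.26,\ 9.93,\ 10.56,\ 11.16,\ 11.74,\ 12.29,\ 12.82,\ 13.33,\ 13.83,$$
where $\Phi(2)=6$ exactly. Moreover, $\Phi(k)<k$ if and only if $k>8+4\sqrt2$. This gives Table 3.1. In particular, for $N\le4$, every $\mathrm{Val}_\nu$ is a nondecreasing function of the radius.

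**Table 3.1.** *Largest number of leaders who can gain when $\kappa=1$.*

| $N$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | $\ge14$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Leaders who can gain | 0 | 1 | 1 | 3 | 4 | 5 | 7 | 8 | 10 | 12 | $N$ |

*Proof.* Solutions of (3.2)–(3.3) scale with $K$, so we may assume $\Omega=I$. Put
$$\tau:=1+\sqrt{k+1},\qquad \gamma:=\frac{\tau^2}{1+\tau}.$$
Then $\tau^2-2\tau=k$ and $\gamma-2=(k-2)/(1+\tau)$, so $\Phi(k)=k+4\gamma-\gamma^2$. For all vectors $d,s$ and every unit vector $\xi$, expanding the square verifies the identity
$$
k\,d\cdot s-\|s\|^2=\frac{\gamma^2}4-\gamma\,\xi\cdot(s-d)-\tau^2\,d\cdot(\xi-d-s)-\Big\|s+\tau d-\frac\gamma2\xi\Big\|^2. \tag{3.5}
$$

(a) Take a solution of (3.2) and (3.4) with $|W|=k$. For $\nu\in W$, we have $\|\xi^\nu\|=1$ and $\xi^\nu\cdot(s-d^\nu)>1$. Hence (3.5) gives
$$k\,d^\nu\cdot s<\|s\|^2+\gamma^2/4-\gamma .$$
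For $\nu\notin W$, (3.2) gives $d^\nu\cdot s\le\|d^\nu\|-\|d^\nu\|^2\le1/4$. Therefore
$$\|s\|^2=\sum_\nu d^\nu\cdot s<\|s\|^2+\frac{\gamma^2}4-\gamma+\frac{N-k}4,$$
which is $N>\Phi(k)$.

(b) If $N\ge14$, it suffices to treat $k=N$. If $N\le13$, then $k\le12$ and $k<N$. We may also assume $k\ne2$, since $N>\Phi(2)$ implies $N>\Phi(3)$. Thus $\theta:=\gamma/2-1\ne0$. We solve (3.2) and (3.4) in $\mathbb R^3$ in three steps.

*Step 1: a leader who gains.* For $\eta>0$, put $p:=(\theta-\eta)/(1+\tau)$, and suppose that
$$0<p/\theta<1/(\tau-1). \tag{3.6}$$
Then $\theta p/(\tau-1)>p^2$, so there are a unit vector $\xi$ and a vector $d$ with
$$\xi\cdot d=p,\qquad \|d\|^2=\theta p/(\tau-1).$$
Put $s:=\frac\gamma2\xi-\tau d$. Direct calculation gives
$$\xi\cdot(s-d)=1+\eta,\qquad d\cdot(\xi-d-s)=0 .$$
Thus $(d,\xi)$ satisfies (3.2) and (3.4) for this $s$. By (3.5),
$$t:=\|s\|^2-k\,d\cdot s=\gamma(1+\eta)-\gamma^2/4 .$$

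If $k=N\ge14$, then $\gamma>4$, and we choose $\eta=\gamma/4-1$. Since $0<\eta<\theta$, condition (3.6) holds, and $t=0$.

If $N\le13$, then $0<4\gamma-\gamma^2<N-k$, and we choose $\eta$ small. Then (3.6) holds and $0<t<(N-k)/4$. We have $p>0$ for $k\ge3$ and $p>-0.05$ for $k=1$. Hence $\|s\|\ge\xi\cdot s=1+\eta+p>0.9$.

*Step 2: the other leaders.* If $N\le13$, choose $d'$ with $\|d'\|=1/2$ and $d'\cdot s=t/(N-k)$. This is possible because $\|s\|>0.9$. Put $\xi'=2d'$. The pair $(d',\xi')$ satisfies (3.2), since $d'\cdot s<1/4$.

*Step 3: closing the sum.* Give $k$ leaders the pair $(d,\xi)$ and the others the pair $(d',\xi')$. The components of the vectors $d^\nu$ along $s$ add up to $s$, by the definition of $t$. Each leader's pair may be rotated about the axis $s$ without affecting its inequalities.

It remains to make the components orthogonal to $s$ cancel. Let $\beta$ and $\beta'$ be their lengths for $d$ and $d'$. Planar vectors of prescribed lengths can sum to zero whenever the largest length is at most the sum of the others. This is automatic unless $k=1$ or $N-k=1$. In those cases, $\|s\|>0.9$ gives $0.4<\beta'\le0.5$.

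- If $k=1$, then $\beta\le\|d\|<0.07$ for small $\eta$, and the length $\beta'$ occurs at least four times.
- If $N-k=1$, the listed values of $\Phi$ force $k=12$. For small $\eta$, we have $0.039<\|d\|^2<0.04$, $0<d\cdot s<0.12$, and $\|s\|>1$. Hence $0.15<\beta<0.2$, and so $\beta<\beta'<12\beta$.

In every case we can achieve $\sum_\nu d^\nu=s$. Proposition 3.1 completes the proof. ∎

*Remark* 3.1. Gains under (3.1) from an ellipsoid need $m_0\ge2$. Indeed, let $K=[-1,1]$, and suppose by symmetry that $\xi^1=1$ and $s-d^1>1$. If $s\le1$, then $d^1<0$, which violates (3.2). If $s>1$, then (3.2) forces $d^\nu\le0$ for every $\nu$, which contradicts $s>1$.

## 4. Results for more general uncertainty sets

### 4.1. The effect of the shape

With an eccentric ellipsoid, fewer than fourteen leaders can all gain. Define
$$\kappa_2:=(1+\sqrt2)^4,\qquad \kappa_N:=\Big(\frac{1+\sqrt2}{\sqrt{N+1}-\sqrt2}\Big)^2\quad(N\ge3).$$
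For instance, $\kappa_2\approx33.97$, $\kappa_3\approx16.99$, $\kappa_4\approx8.63$, $\kappa_{13}\approx1.08$, and $\kappa_{14}\approx0.96$.

**Theorem 4.1.** *Consider the game* (2.1)–(2.2) *under* (3.1)*.*

(a) *If $V$ is an ellipsoid with $\kappa\le\kappa_N$, then at least one leader does not gain.*

(b) *For every $\kappa\ge1$ with $\kappa>\kappa_N$, there is a game in which $V$ is the Euclidean unit ball of $\mathbb R^3$, the eccentricity is $\kappa$, and all leaders gain.*

*Proof.* For $j\in\{0,N\}$, define two quadratic forms in the scalars $\xi,d$:
$$P_j(\xi,d):=\xi\big((j-1)d-\xi\big),\qquad Q_j(\xi,d):=d\big(\xi-(j+1)d\big).$$
For $t\ge0$, the form
$$P_j+t^2Q_j=-\xi^2+(j-1+t^2)\xi d-(j+1)t^2d^2$$
is negative semidefinite if and only if $|j-1+t^2|\le2t\sqrt{j+1}$. This is equivalent to
$$t\in I_j:=\big[\,|\sqrt{j+1}-\sqrt2|,\ \sqrt{j+1}+\sqrt2\,\big].$$
Let $t_N:=\max\{\sqrt2-1,\ \sqrt{N+1}-\sqrt2\}$. Then $I_0\cap I_N=\{t\mid t_N\le t\le1+\sqrt2\}$ and $\kappa_N=(1+\sqrt2)^2/t_N^2$.

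(a) Since $\kappa\le\kappa_N$, there is $\lambda>0$ such that $\sqrt{\lambda\rho}\in I_0\cap I_N$ for every eigenvalue $\rho$ of $\Omega$. If all leaders gain, then (3.2) and (3.4) give
$$\sum_\nu\Big[\xi^\nu\cdot\Omega^{-1}(s-d^\nu-\xi^\nu)+\lambda\,d^\nu\cdot(\xi^\nu-d^\nu-s)\Big]>0. \tag{4.1}$$
Work in an orthonormal eigenbasis of $\Omega$, and consider one coordinate, with eigenvalue $\rho$. Denote its entries by $\xi_\nu,d_\nu$ and their averages over $\nu$ by $\bar\xi,\bar d$. Its contribution to (4.1) is
$$\frac N\rho\,(P_N+\lambda\rho Q_N)(\bar\xi,\bar d)+\frac1\rho\sum_\nu(P_0+\lambda\rho Q_0)(\xi_\nu-\bar\xi,\ d_\nu-\bar d)\le0 .$$
This contradicts (4.1).

(b) Let $A$ be absent, $S=I$, $B^{-1}=\mathrm{diag}(1,\kappa,\kappa)$, and $C=B^{-1/2}$, so that $\Omega=B^{-1}$. Let $j=0$ if $N=2$ and $j=N$ otherwise, so that $\min I_j=t_N$. On $\mathbb R^4$, consider
$$P:=P_j(\xi_1,d_1)+\kappa^{-1}P_0(\xi_2,d_2),\qquad Q:=Q_j(\xi_1,d_1)+Q_0(\xi_2,d_2).$$
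We use the S-lemma [13]: if a quadratic form $Q$ is positive somewhere, and a quadratic form $P$ is nonpositive wherever $Q\ge0$, then $P+\lambda Q$ is negative semidefinite for some $\lambda\ge0$.

Our $Q$ is positive somewhere. A multiplier $\lambda$ would satisfy $\sqrt\lambda\ge t_N$ and $\sqrt{\lambda\kappa}\le1+\sqrt2$, contrary to $\kappa>\kappa_N$. Hence there is a point with $P>0$ and $Q\ge0$. Since $P>0$ implies $(\xi_1,\xi_2)\ne0$, we may scale this point so that $\xi_1^2+\xi_2^2/\kappa=1$.

Take unit vectors $e^1,\dots,e^N\in\mathbb R^2$ with sum zero. Let $\epsilon_\nu=(-1)^\nu$ if $N=2$ and $\epsilon_\nu=1$ otherwise, and put
$$\xi^\nu=(\epsilon_\nu\xi_1,\ \xi_2e^\nu),\qquad d^\nu=(\epsilon_\nu d_1,\ d_2e^\nu).$$
Then $s=(jd_1,0,0)$ and $\xi^\nu\cdot\Omega^{-1}\xi^\nu=1$. For every $\nu$, the left-hand sides of the inequalities in (3.2) and (3.4) equal $Q$ and $P$, respectively. Proposition 3.1 applies. ∎

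The monotonicity for $N\le4$ survives some eccentricity. We do not claim that the next constants are optimal.

**Proposition 4.2.** *Under* (3.1)*, no leader gains if $V$ is an ellipsoid and either $N=2$ and $\kappa\le9$, or $N=3$ and $\kappa\le9/4$, or $N=4$ and $\kappa\le6/5$.*

*Proof.* Put $n=N-1$. Let $J$ be the interval $[3/8,27/8]$, $[1,9/4]$, or $[3/2,9/5]$ for $n=1,2,3$, respectively. Some positive multiple $\Lambda$ of $\Omega^{-1}$ has its spectrum in $J$. Suppose that leader 1 gains, and put $q=s-d^1$. By (3.2), (3.4), and $\xi^\nu\in K$,
$$\xi^1\cdot\Lambda(q-\xi^1)+\frac1{2n}\sum_{\nu\ge2}\big(\xi^1\cdot\Lambda\xi^1-\xi^\nu\cdot\Lambda\xi^\nu\big)+\sum_\nu d^\nu\cdot(\xi^\nu-d^\nu-s)>0 .$$
Consider one coordinate in an orthonormal eigenbasis of $\Lambda$, with eigenvalue $t$. Maximizing over all $\xi_\nu\in\mathbb R$ bounds its contribution by
$$\frac{(tq+d_1)^2}{2t}-d_1^2-(d_1+q)^2+\Big(\frac n{2t}-1\Big)\sum_{\nu\ge2}d_\nu^2 .$$
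We have $n=1$ or $t\ge n/2$, so the last sum may be replaced by $q^2/n$. The bound becomes
$$-\tfrac12\Big[(4-1/t)\,d_1^2+2d_1q+(2+2/n-t-1/t)\,q^2\Big].$$
The two diagonal coefficients are concave in $t$ and positive at the endpoints of $J$. Their product is therefore log-concave on $J$ and is smallest at an endpoint. The endpoint products are $23/18$ and $1775/1458$ for $n=1$, $3$ and $88/81$ for $n=2$, and $5/3$ and $434/405$ for $n=3$. All exceed $1$, so every contribution is nonpositive. This is a contradiction. ∎

On the other hand, no choice of shape extends the monotonicity to five leaders.

**Proposition 4.3.** *Let $m_0\ge2$, $N\ge5$, and $0\in\operatorname{int}V$. Then, under* (3.1)*, some leader gains for suitable leaders' data and radii.*

*Proof.* The largest ball centered at $0$ and contained in $K$ meets the boundary of $K$ at a point $\xi^0\neq0$. A hyperplane supporting $K$ at $\xi^0$ also supports the ball, so $\xi^0\in N_K(\xi^0)$.

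By Example 5.1 below and Proposition 3.1, the system (3.2)–(3.3) is solvable for a planar disk, five leaders, and $W=\{1\}$. Embed this solution in $\mathbb R^{m_0}$, and scale and rotate it so that $\xi^1=\xi^0$. Set $w^\nu=0$ for $\nu\ge2$, and $d^\nu=\xi^\nu=0$ for $\nu>5$. The result solves the system for $K$. ∎

### 4.2. The size of the gain

We now allow arbitrary sets, which may differ between leaders. We say that *the leaders may abstain* if $0\in X^\nu$ and $\omega_\nu(0)=0$ for all $\nu$. In that case the *guaranteed profit* $\pi_\nu:=-\mathrm{Val}_\nu$ is nonnegative.

**Theorem 4.4.** *In the game* (2.1)–(2.2)*, suppose that the leaders may abstain and that $V^\nu\subseteq\tilde V^\nu$ for all $\nu$. Then*
$$\sum_\nu\tilde\pi_\nu\le\Gamma_N\sum_\nu\pi_\nu,\qquad \Gamma_N:=\frac{(N+2)^2}{4(N+1)} .$$
*For every $N\ge2$, the constant is best possible. In fact, all ratios $\tilde\pi_\nu/\pi_\nu$ can be made arbitrarily close to $\Gamma_N$ simultaneously, with $V^\nu=\{0\}$ and a common segment $\tilde V^\nu$ centered at $0$.*

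*Proof.* Since $f_\nu(0)\le0$, inequality (2.7) at $w=0$ gives $\alpha_\nu:=\pi_\nu-\|z^\nu\|^2\ge0$. Likewise, $\tilde\alpha_\nu:=\tilde\pi_\nu-\|\tilde z^\nu\|^2\ge0$. Since $h_{\tilde K^\nu}\ge h_{K^\nu}$, Lemma 2.2 gives
$$\tilde\alpha_\nu\le\alpha_\nu+\tilde z^\nu\cdot(\delta^\nu+\Delta).$$
Write $z$ and $\tilde z$ for the stacked vectors, and define the symmetric operator $T$ by $(Tz)^\nu=z^\nu+Z$. Its eigenvalues are $1$ and $N+1$. Let $\lambda=(N+2)/(N+1)$. Since $N\ge2$, we have $1\le\lambda\le\Gamma_N$, and so
$$\sum_\nu\tilde\pi_\nu\le\|\tilde z\|^2+\lambda\sum_\nu\tilde\alpha_\nu\le\|\tilde z\|^2+\lambda\,\tilde z\cdot T(z-\tilde z)+\Gamma_N\sum_\nu\alpha_\nu .$$
For real $\zeta,\tilde\zeta$ and $\mu>1$, maximization over $\tilde\zeta$ shows that
$$\tilde\zeta^2+\mu\tilde\zeta(\zeta-\tilde\zeta)\le\frac{\mu^2}{4(\mu-1)}\,\zeta^2 .$$
For both eigenvalues $\mu=\lambda$ and $\mu=N+2$ of $\lambda T$, the constant on the right equals $\Gamma_N$. Hence $\|\tilde z\|^2+\lambda\,\tilde z\cdot T(z-\tilde z)\le\Gamma_N\|z\|^2$, which proves the bound.

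For sharpness, let $B=C=I$ on $\mathbb R^4$, with $A$ absent. Let $V^\nu=\{0\}$ and $\tilde V^\nu=\{(0,0,0,t)\mid|t|\le L\}$. Take unit vectors $e^\nu\in\mathbb R^2$ with sum zero. For $\eta>0$, put
$$z^\nu=\big(\sqrt{N+1},\ e^\nu,\ \eta\big),\qquad \tilde z^\nu=\frac{N+2}2\Big(\frac1{\sqrt{N+1}},\ e^\nu,\ 0\Big),$$
and take $\xi^\nu=0$ and $\tilde\xi^\nu=(0,0,0,L)$. In the notation of Lemma 2.3,
$$b^\nu\cdot\tilde z^\nu=-\tilde z^\nu\cdot(\delta^\nu+\Delta)=-\frac{N(N+2)}4+\frac{N(N+2)}4=0 .$$
Also, $b^\nu\cdot\delta^\nu=L\eta-\delta^\nu\cdot(\delta^\nu+\Delta)\ge0$ for large $L$. Lemma 2.3 with $\alpha_\nu=0$ gives leaders who may abstain, with
$$\pi_\nu=N+2+\eta^2,\qquad \tilde\pi_\nu=\Gamma_N(N+2).$$
Now let $\eta\downarrow0$. ∎

## 5. Numerical examples

In both examples, $B=D_\nu=I$ on $\mathbb R^2$, $c=0$, and $A$ is absent. Hence $x^\nu=z^\nu$. The set $X^\nu$ is the segment joining $\tilde z^\nu$ and $z^\nu$. All values are exact.

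*Example* 5.1. Let $N=5$, let $V$ be the Euclidean unit disk, and take
$$z^1=(192,-10),\qquad z^2=z^3=(40,96),\qquad z^4=z^5=(60,-80),$$
$$\tilde z^1=(200,0),\qquad \tilde z^2=\dots=\tilde z^5=0 .$$
Then $Z=(392,22)$. Let $\omega_\nu(x^\nu)=-(z^\nu+Z)\cdot x^\nu$.

For $\sigma=0$, each leader's gradient vanishes at $(z^\nu)$. This point is therefore the equilibrium, and $\mathrm{Val}_1=-36964$.

For $\tilde\sigma=199$, the derivative of leader $\nu$'s cost at $(\tilde z^\nu)$ in the feasible direction $\delta^\nu$ equals $0,88,88,140,140$ for $\nu=1,\dots,5$, respectively. Hence $(\tilde z^\nu)$ is the equilibrium, and $\widetilde{\mathrm{Val}}_1=-37000$. Uncertainty drives the four rivals out, and leader 1 does better in its worst case than it did with complete information.

*Example* 5.2. Here we compare a ball with its circumscribed box, as in [9, Example 5.3]. Take two identical leaders with
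$$z^\nu=(40,9),\qquad \tilde z^\nu=(30,0),\qquad \omega_\nu(x^\nu)=-(200,45)\cdot x^\nu .$$

For $V^\nu=\{v\mid\|v\|\le82\}$, each leader's gradient at $(z^\nu)$ is $-(200,45)+3(40,9)+(80,18)=0$. Hence this point is the equilibrium, and $\mathrm{Val}_\nu=-1681$.

For $\tilde V^\nu=\{v\mid\|v\|_\infty\le82\}$, each leader's derivative at $(\tilde z^\nu)$ in the direction $(10,9)$ is $53>0$. Hence this point is the equilibrium, and $\widetilde{\mathrm{Val}}_\nu=-1740$.

Both leaders prefer the larger set. Thus the dilation (3.1) cannot be replaced by mere inclusion in Theorem 3.2(a).

## 6. Conclusion

For robust multi-leader single-follower games in which the leaders interact only through an equality constrained quadratic follower, we have shown that the effect of uncertainty depends on the number of leaders. When a common ball in the follower's metric grows, no leader can gain if $N\le4$, one can gain if $N\ge5$, and all can gain if and only if $N\ge14$. We have also found the exact eccentricity beyond which all leaders can gain, and the best bound on the total gain when they may abstain. The exact eccentricity beyond which a single leader can gain when $N\le4$ remains open; Proposition 4.2 and Theorem 4.1 bound it from below and above.
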